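# Group LASSO Recovery of Two Forced Oscillations Needs PMUs at a Third of the Buses of a Planar Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many phasor measurement units (PMUs) the group LASSO needs to recover forced oscillations in a swing network, when its penalty may be redesigned freely at every bus. For one source, a known normalization needs no more PMUs than left invertibility does. We show that for two sources no redesign achieves this. On every planar network with $n$ buses, every separable convex penalty needs at least $(n+4)/3$ PMUs, whereas four PMUs identify two sources on a generic 4-connected network. The bound is sharp up to an additive constant: on a family of planar networks, a filtered group LASSO recovers any two multi-tone sources from $n/3+20$ PMUs. On an arbitrary network, recovering $k\ge2$ slow oscillations forces the PMUs to form a contagious set for $(2k-1)$-neighbor bootstrap percolation.**

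***Index Terms*—Forced oscillations, group LASSO, left invertibility, PMU placement, bootstrap percolation.**

## I. Introduction

Anguluri, Sankar, and Kosut [1], [2] locate forced oscillations (FOs) with a group LASSO that leaves the initial state unpenalized and the waveforms unrestricted. Their guarantees assume a mutual incoherence condition, which they propose to relate to left invertibility. We ask how far apart convex recovery and left invertibility are on a power network, counted in PMUs. Since poor column scaling alone can destroy incoherence, we let the designer choose any convex penalty at each bus.

Related work:

- *Identifiability.* Generic left invertibility is governed by vertex-disjoint paths [3], a fact applied to sparse inputs in [4]. Sun [5] characterizes the identifiability of one sinusoidal source.
- *Recovery conditions.* Sufficient conditions appear in [2], [4]. Null space characterizations of $\ell_1$ recovery are known for linear systems [6] and for incidence matrices [7]. These concern a fixed penalty.
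- *Reweighting.* The standardized group LASSO [8] recovers any single identifiable source, and several sources under an orthogonality assumption [9, Thms. 3.2 and 3.4].
- *Lower bounds.* Uniform $\ell_1$ recovery of $k$ entries out of $n$ needs order $k\log(n/k)$ measurements [10], [11]. This is the strongest earlier bound we know that survives arbitrary reweighting. For two sources it is logarithmic in $n$.

We obtain three results:

1) On any network, recovery of $k\ge2$ slow FOs by a separable convex penalty imposes a percolation condition on the PMUs. On networks of average degree at most four, two sources already require $n/3$ PMUs.
2) On any planar network, recovery at a single sufficiently high frequency requires $((2k-3)n+4)/(2k-1)$ PMUs.
3) For $k=2$, this bound is attained up to an additive constant, by one penalty that handles all frequencies and their superpositions.

Section II sets up the model, and Section III records the benchmark given by left invertibility. Section IV states the main results and Section V discusses their scope. Proofs are in the Appendix.

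## II. Problem Setup and Preliminary Notions

### A. Swing Dynamics and PMU Measurements

Consider a connected simple graph with $n\ge3$ buses, line set $\mathcal E$, and maximum degree $d_{\max}$. Line $\{j,l\}$ has susceptance $b_{jl}\in[b_{\min},b_{\max}]$, where $b_{\min}>0$. The angle deviations obey

$$\mathbf M\ddot{\boldsymbol\theta}+\mathbf D\dot{\boldsymbol\theta}+\mathbf L\boldsymbol\theta=\mathbf u. \tag{1}$$

Here $\mathbf L$ is the weighted Laplacian, and $\mathbf M,\mathbf D$ are positive diagonal matrices. The initial state is unknown, and any bus may be a source. A *$k$-source input* has at most $k$ nonzero components.

PMUs at a nonempty set $P$ of $p$ *metered* buses record $\boldsymbol\theta_P$, and hence the speeds there, on an interval $[0,T]$. An input $\mathbf h$ is *silent* if it produces $\boldsymbol\theta_P\equiv\mathbf 0$ from some initial state. Two inputs explain the same record exactly when their difference is silent.

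Put $\mathbf Y(s)=s^2\mathbf M+s\mathbf D+\mathbf L$. For $\omega>0$, the matrix $\mathbf Y(\mathrm i\omega)$ is invertible because $\operatorname{Im}(\mathbf v^*\mathbf Y(\mathrm i\omega)\mathbf v)=\omega\,\mathbf v^*\mathbf D\mathbf v$. The transfer matrix $\mathbf G$ consists of the rows of $\mathbf Y^{-1}$ indexed by $P$, and $\mathbf G_j$ is its $j$-th column.

Let $\mathcal T_\omega=\{\operatorname{Re}(ce^{\mathrm i\omega t}):c\in\mathbb C\}$. Let $\mathcal T$ be the space of finite sums of sinusoids of positive frequencies, with the long-run root-mean-square norm $\|\cdot\|$. Transfer functions act on $\mathcal T$ by multiplying each phasor.

### B. Group LASSO with General Convex Penalties

Let $\mathcal U$ be a linear space of waveforms. A *penalty* on $\mathcal U$ is a function

$$\mathcal R(\mathbf u)=\sum_{j=1}^n\mathcal R_j(u_j),$$

where each $\mathcal R_j:\mathcal U\to[0,\infty)$ is convex and vanishes exactly at zero. It may depend on the network, on $P$, and on $\mathcal U$, but not on the data. Weighted, filtered, standardized, and sparse group LASSO penalties are of this form. Given data $\mathbf y$, any loss, and any $\lambda>0$, consider

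$$\min_{\text{initial state},\ \mathbf u\in\mathcal U^n}\ \operatorname{loss}(\mathbf y,\boldsymbol\theta_P)+\lambda\mathcal R(\mathbf u). \tag{2}$$

Call $\mathbf u$ *minimal* if $\mathcal R(\mathbf u+\mathbf h)\ge\mathcal R(\mathbf u)$ for all silent $\mathbf h\in\mathcal U^n$. Every solution of (2) is minimal. We say that $\mathcal R$ *recovers $k$ sources* if this inequality is strict for all $k$-source inputs $\mathbf u$ and all silent $\mathbf h\ne\mathbf 0$.

An input $\mathbf u^*$ that is not minimal is never returned by (2). If $\mathcal R$ is a norm, every solution $\widehat{\mathbf u}$ also obeys

$$\mathcal R(\widehat{\mathbf u}-\mathbf u^*)\ge\tfrac12\left[\mathcal R(\mathbf u^*)-\mathcal R(\mathbf u^*+\mathbf h)\right]$$

for every silent $\mathbf h$, by minimality of $\widehat{\mathbf u}$ and two triangle inequalities. This error floor does not depend on the noise or on $\lambda$. Moreover, any cheaper explanation of the record uses a wrong bus, unless the true sources themselves support a nonzero silent input.

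## III. Input Recovery: Left Invertibility and a Single Source

Call $P$ *$q$-linked* if every unmetered bus has $q$ paths to $P$ that share only their first bus. In a $q$-connected graph, any $q$ buses form a $q$-linked set. The following benchmark adapts [3] and [9, Thm. 3.2] to model (1).

***Proposition* III.1.** ***(Benchmark)*** *Let $P$ be $q$-linked. For almost all susceptances and all $\mathbf M,\mathbf D$, any $q$ columns of $\mathbf G(\mathrm i\omega)$ are independent for all $\omega>0$ outside a finite set $\Omega$. If $\mathbf D=\gamma\mathbf M$, then $\Omega$ is empty for all but finitely many $\gamma$. On the space of waveforms in $\mathcal T$ whose frequencies avoid $\Omega$:*

1) *If $q\ge2k$, distinct $k$-source inputs never explain the same record.*
2) *If $q\ge2$, the penalty $\mathcal R_j(u_j)=\|\mathbf G_ju_j\|$ recovers one source.*

Thus two PMUs suffice for convex recovery of one source on a generic 2-connected network. Four PMUs identify two sources on a generic 4-connected network. No claim is made here about conditioning.

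## IV. Input Recovery: Number of PMUs for Multiple Sources

**Assumption IV.1.** ***(Frequency conditions)*** *We use one of the following conditions, each required at every unmetered bus $j$.*

*(F1)* $\ |Y_{jj}(\mathrm i\omega)|>L_{jj}-2b_{\min}$.

*(F2)* $\ |Y_{jj}(\mathrm i\omega)|>(d_{\max}-2)^2\,b_{\max}^2/b_{\min}$.

Recall that $Y_{jj}(\mathrm i\omega)=L_{jj}-M_j\omega^2+\mathrm iD_j\omega$. Hence (F1) holds for slow oscillations, with $M_j\omega^2\le2b_{\min}$, and for fast ones, with $M_j\omega^2\ge2L_{jj}$. Condition (F2) holds above a cutoff that depends on the degrees and the parameter ranges, but not on $n$.

***Theorem* IV.2.** ***(Lower bounds)*** *Let $k\ge2$ and $\mathcal U\supseteq\mathcal T_\omega$. Suppose that some penalty makes every $k$-source input in $\mathcal T_\omega^n$ minimal.*

1) *(Percolation) Under (F1), the unmetered buses can be ordered so that each has at least $2k-1$ neighbors that are metered or come earlier. In particular,*

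$$p\ge n-\frac{|\mathcal E|}{2k-1}. \tag{3}$$

2) *(Planar networks) Under (F2), the network has a triangle-free subgraph with $(2k-1)(n-p)$ lines. If deleting $\chi\ge0$ lines makes the network planar, then*

$$p\ge\frac{(2k-3)n+4-\chi}{2k-1}. \tag{4}$$

Part 1 says that $P$ is a contagious set for bootstrap percolation with threshold $2k-1$; see [12]. The hypothesis of the theorem allows ties, and it allows the designer to know $\omega$.

For example, take a ring with an even number $n\ge6$ of buses, and join each bus to the two nearest buses on either side. This network is planar and 4-connected, and it has $2n$ lines. Generically, any four PMUs identify two sources. By (3), every penalty needs at least $n/3$ PMUs, even for arbitrarily slow oscillations.

For $k=2$ and $\chi=0$, bound (4) reads $p\ge(n+4)/3$. The next result shows that the constant $1/3$ cannot be improved.

***Theorem* IV.3.** ***(Sharpness)*** *For every multiple $n\ge60$ of $30$, there is a planar network with $n$ buses, $d_{\max}=6$, and*

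$$p=n/3+20$$

*PMUs, on which a penalty $\sum_j\|W_ju_j\|$ recovers two sources with $\mathcal U=\mathcal T$. Each $W_j$ is either the identity or a fixed stable second-order filter.*

Finally, we return to the sampled model $\mathbf y=\mathbf O\mathbf x_0+\sum_j\mathbf J_j\mathbf u_j+\mathbf v$ of [1]. It is obtained from (1) by a zero-order hold with step $\Delta t$, with $N$ samples of the metered angles as outputs. Here $\mathbf O$ is the observability matrix, $\mathbf J_j$ is the impulse response matrix of bus $j$, and $\mathbf v$ is noise.

***Corollary* IV.4.** ***(Sampled group LASSO)*** *Let $k\ge2$, suppose that $p$ violates (3) or (4), and fix weights $w_j>0$. For all sufficiently small $\Delta t$ and all $N\ge1$, there are a set $S$ of at most $k$ buses and a sampled sinusoid $\mathbf u^*$ supported on $S$ such that:*

1) *The group LASSO with penalty $\lambda\sum_jw_j\|\mathbf u_j\|_2$ and free $\mathbf x_0$ does not return $\mathbf u^*$ for any data or any $\lambda>0$.*
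2) *Either $\boldsymbol\Psi_S=[\mathbf O,\ (\mathbf J_j/w_j)_{j\in S}]$ lacks full column rank, or $\max_{j\notin S}\|\boldsymbol\Psi_S^+\mathbf J_j/w_j\|_2>|S|^{-1/2}$.*

For comparison, the incoherence condition in [2] asks for the last quantity to be below $1/|S|$.

## V. Conclusion

Reweighting closes the gap between the group LASSO and left invertibility for one source. For two sources, the best planar networks with the best separable convex penalties need $n/3+O(1)$ PMUs.

The lower bounds are worst-case statements: the offending sources lie within one line of a common bus. They do not cover well-separated sources, restricted candidate sets, or weights computed from the data. If PMUs also report line flows, their neighbors count as metered, and the bounds hold after division by $d_{\max}+1$. Theorem IV.3 concerns noiseless records. We do not know whether (4) is sharp for $k\ge3$, or whether slow oscillations alone force a linear bound on every planar network.

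## VI. Appendix

*Additional Notation:* Let $\mathcal N_j$ consist of bus $j$ and its neighbors. For numbers $x_l$, write $x(S)=\sum_{l\in S}x_l$. When $\omega$ is fixed, $Y_{lj}$ means $Y_{lj}(\mathrm i\omega)$. Three auxiliary lemmas follow the main proofs.

*Proof of Proposition III.1.* Fix $S$ with $|S|\le q$. No set $X$ with $|X|<|S|$ meets all paths from $S$ to $P$, since a bus of $S\setminus X$ is either metered or has a path to $P$ avoiding $X$. By Menger's theorem, there are $|S|$ disjoint paths from $S$ to $P$. Stop each at its first metered bus. Extend them to a spanning forest in which every tree has exactly one metered bus and at most one bus of $S$.

Temporarily set $b_{jl}=1$ on this forest and $b_{jl}=0$ elsewhere. Suppose that $\mathbf v_P=\mathbf 0$ and that $\mathbf L\mathbf v$ is supported on $S$. The entries of $\mathbf L\mathbf v$ sum to zero on each tree, so $\mathbf L\mathbf v=\mathbf 0$. Then $\mathbf v$ is constant on each tree, hence zero. So the submatrix $\mathbf L_{S^c,P^c}$ has a minor of order $n-p$ that is a nonzero polynomial in the susceptances.

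For almost all susceptances, the same minor of $\mathbf Y(s)$ is therefore nonzero at $s=0$, and has finitely many roots. If $\mathrm i\omega$ is not a root, the columns of $\mathbf G(\mathrm i\omega)$ indexed by $S$ are independent. When $\mathbf D=\gamma\mathbf M$, the minor is a fixed polynomial in $s^2+\gamma s$. Each of its roots equals $-\omega^2+\mathrm i\gamma\omega$ for at most one pair $\omega,\gamma>0$. This proves the claims about $\Omega$.

By Lemma VI.1, silent inputs satisfy $\sum_l\mathbf G_lh_l=\mathbf 0$. Part 1 follows phasor by phasor. For part 2, we have $\|\mathbf G_jh_j\|\le\sum_{l\ne j}\|\mathbf G_lh_l\|$. Equality makes every $\mathbf G_lh_l$ a real multiple of $\mathbf G_jh_j$, and pairwise independence then forces $\mathbf h=\mathbf 0$. Thus $\mathcal R(\mathbf u+\mathbf h)>\mathcal R(\mathbf u)$ whenever $\mathbf u$ is supported on $j$ and $\mathbf h\ne\mathbf 0$. □

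*Proof of Theorem IV.2.* Lemma VI.2 provides weights $w_l\ge0$ with the following property. For each unmetered $j$, the numbers $x_l=w_l|Y_{lj}|$, $l\in\mathcal N_j$, are not all zero, and

$$x(S)\le x(\mathcal N_j\setminus S)\quad\text{for all }S\subseteq\mathcal N_j\text{ with }|S|\le k. \tag{5}$$

We use nothing else about the penalty.

Let $i\in\mathcal N_j$, and let $Z\subseteq\mathcal N_j\setminus\{i\}$ have at most $2k-2$ elements. Split $Z$ into sets $Z_1,Z_2$ of size at most $k-1$. Adding (5) for $\{i\}\cup Z_1$ and for $\{i\}\cup Z_2$ gives

$$x_i\le x\big(\mathcal N_j\setminus(Z\cup\{i\})\big). \tag{6}$$

Sort the numbers as $x_{(1)}\ge x_{(2)}\ge\cdots$, and put $\nu=d_{\max}-2$. Applying (6) to the largest ones gives

$$0<x_{(1)}\le\sum_{r\ge2k}x_{(r)}\le \nu\,x_{(2k)}. \tag{7}$$

In particular, $j$ has at least $2k-1$ neighbors of positive weight, and $\nu\ge1$.

*Part 1:* We claim that each unmetered $j$ has at least $2k-1$ neighbors $l$ with $w_l>w_j$. This follows from (7) if $w_j=0$. Suppose that $w_j>0$ and the claim fails. Choose a set $Z$ of exactly $2k-2$ neighbors that contains all the heavier ones. Then (6) with $i=j$ gives

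$$w_j|Y_{jj}|\le w_j\big(L_{jj}-(2k-2)b_{\min}\big),$$

which contradicts (F1).

Now list the unmetered buses by decreasing weight. This is the required order. Charging each line to its later endpoint, with metered buses placed first, gives $(2k-1)(n-p)\le|\mathcal E|$.

*Part 2:* By (7), each unmetered $j$ has at least $2k-1$ neighbors $l$ with $x_l\ge x_{(1)}/\nu$. Draw arcs from $j$ to exactly $2k-1$ of them. For an arc $j\to l$ and any neighbor $i$ of $j$,

$$\nu\,b_{\max}w_l\ge x_{(1)}\ge\max\{|Y_{jj}|w_j,\ b_{\min}w_i\}.$$

Put $\rho=\nu b_{\max}/b_{\min}\ge1$. Since $w_l>0$, condition (F2) yields

$$w_l>\rho\,w_j\qquad\text{and}\qquad w_i\le\rho\,w_l. \tag{8}$$

Weights increase strictly along arcs, so distinct arcs use distinct lines.

Suppose that three of these lines form a triangle, with $w_j<w_l<w_i$. Its arcs are $j\to l$, $j\to i$, and $l\to i$. The first inequality in (8), applied to $l\to i$, gives $w_i>\rho w_l$. The second, applied to $j\to l$, gives $w_i\le\rho w_l$. This is a contradiction, so the arcs form a triangle-free subgraph.

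By Euler's formula, a triangle-free planar graph on $n\ge3$ vertices has at most $2n-4$ edges. Hence $(2k-1)(n-p)\le2n-4+\chi$, which is (4). □

*Proof of Theorem IV.3.*

*Step 1: The network.* Let $\Lambda$ be the triangular lattice on an infinite cylinder of circumference ten edges. Its vertices are the pairs $(x,y)\in\mathbb Z\times\mathbb Z_{20}$ with $x+y$ odd. Neighbors differ by $(0,\pm2)$ or $(\pm1,\pm1)$. A *cell* is a vertex or a triangular face. Two faces are *adjacent* if they share an edge.

Let $F$ be the set of $20\ell$ faces between columns $0$ and $\ell\ge1$. The unmetered buses are the faces in $F$. The metered buses are the $10(\ell+1)$ vertices of these faces and the $20$ faces outside $F$ that are adjacent to a face in $F$. Thus $n=30\ell+30$ and $p=n/3+20$.

Join each $f\in F$ to its three vertices with susceptance $1$, and to its three adjacent faces with susceptance $\varepsilon>0$. There are no other lines. The network is connected and has maximum degree six. It can be drawn on the cylinder without crossings, so it is planar.

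Take $\mathbf M=\mathbf D=\mathbf I$. Every $f\in F$ has $Y_{ff}(s)=a(s):=s^2+s+3+3\varepsilon$, and $|a(\mathrm i\omega)|\ge1$ for all $\omega$. Use the filter $W=1$ at vertices and $W=1/a$ at faces.

*Step 2: Silent inputs.* For a finitely supported function $\theta$ on faces, let $(K\theta)_v$ be its sum over the faces containing $v$. Let $(H\theta)_f$ be its sum over the faces adjacent to $f$. Given two such functions $\theta,\xi$, define a function $z$ on cells by

$$z_v=(K\theta)_v,\qquad z_f=\theta_f-(H\xi)_f. \tag{9}$$

For a pair $S$ of cells, put

$$\Phi_S(\theta,\xi)=\sum_{i\notin S}|z_i|-\sum_{i\in S}|z_i|.$$

For $\mathcal T$-valued functions, replace $|\cdot|$ by $\|\cdot\|$.

By Lemma VI.1, a nonzero silent input has the form $\mathbf h=\mathbf Y\theta$ with $0\ne\theta\in\mathcal T^F$. Set $\xi=\varepsilon a^{-1}\theta$. Then $W_ih_i=\pm z_i$ at each bus, and $z$ vanishes at all other cells. Therefore, for $\mathbf u$ supported on $S$,

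$$\mathcal R(\mathbf u+\mathbf h)-\mathcal R(\mathbf u)\ge\Phi_S(\theta,\xi).$$

It remains to make the right side positive.

*Step 3: A scalar inequality.* Fix $S$. Let $V=V_S\cap\mathbb R^F$, with $V_S$ from Lemma VI.3. Let $\Pi$ be the orthogonal projection of $\mathbb R^F$ onto $V$, and let $\Pi^\perp=I-\Pi$. On $\mathbb R^F\times V$, the function $\Phi_S$ is nonnegative. It vanishes only where the seminorm $\|\Pi^\perp\theta\|_1+\|\xi\|_1$ vanishes.

This space is a finite union of polyhedral cones on which $\Phi_S$ is linear. Choose $c>0$ so that $\Phi_S$ is at least $c$ times the seminorm at the finitely many generators of these cones. By subadditivity of the seminorm, this bound holds on the whole space. Since $\|H\xi\|_1\le3\|\xi\|_1$, all $\theta,\xi\in\mathbb R^F$ satisfy

$$\Phi_S(\theta,\xi)\ge c\|\Pi^\perp\theta\|_1+c\|\Pi\xi\|_1-3\|\Pi^\perp\xi\|_1. \tag{10}$$

One constant $c$ serves all pairs of buses. It does not depend on $\varepsilon$, which does not appear in (9). Fix $\varepsilon<c/3$.

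*Step 4: From scalars to waveforms.* We average over one-dimensional projections, a device used for null space properties in [13], [14]. The entries of $\theta,\xi\in\mathcal T^F$ span a finite-dimensional Euclidean space. Let $\mathbf g$ be a standard Gaussian vector in it. Apply (10) to the inner products of the entries with $\mathbf g$, and take expectations. Since $\mathbb E|\langle\mathbf g,v\rangle|=\sqrt{2/\pi}\,\|v\|$, inequality (10) also holds for waveforms, with $\|\theta\|_1=\sum_f\|\theta_f\|$.

The filter $a^{-1}$ is an injective contraction of $\mathcal T$, and it commutes with $\Pi$. For $\xi=\varepsilon a^{-1}\theta$ and $\theta\ne0$, we conclude that

$$\Phi_S(\theta,\xi)\ge(c-3\varepsilon)\|\Pi^\perp\theta\|_1+c\,\varepsilon\|a^{-1}\Pi\theta\|_1>0.\qquad\square$$

*Proof of Corollary IV.4.* Choose $\omega$ satisfying both (F1) and (F2). By the proof of Theorem IV.2, the given weights violate (5) for some unmetered $j$ and some $S$. So the vector $\boldsymbol\eta=\mathbf Y(\mathrm i\omega)\mathbf e_j$, which lies in $\ker\mathbf G(\mathrm i\omega)$, satisfies

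$$\sum_{l\in S}w_l|\eta_l|>\sum_{l\notin S}w_l|\eta_l|. \tag{11}$$

Let $(\mathbf A,\mathbf B,\mathbf C)$ be the sampled system, and put $\zeta=e^{\mathrm i\omega\Delta t}$. As $\Delta t\to0$, the matrix $\mathbf C(\zeta\mathbf I-\mathbf A)^{-1}\mathbf B$ tends to $\mathbf G(\mathrm i\omega)$, which has full row rank. The kernels therefore converge. For small $\Delta t$, we may replace $\boldsymbol\eta$ by a vector in the sampled kernel that still satisfies (11).

Define $\mathbf h[t]=\operatorname{Re}(e^{\mathrm i\alpha}\zeta^t\boldsymbol\eta)$ and $\mathbf x_0=\operatorname{Re}(e^{\mathrm i\alpha}(\zeta\mathbf I-\mathbf A)^{-1}\mathbf B\boldsymbol\eta)$. Then $\mathbf O\mathbf x_0+\sum_l\mathbf J_l\mathbf h_l=\mathbf 0$. The mean of $\|\mathbf h_l\|_2$ over $\alpha$ is $|\eta_l|$ times a positive constant independent of $l$. Hence, for some $\alpha$,

$$\sum_{l\in S}w_l\|\mathbf h_l\|_2>\sum_{l\notin S}w_l\|\mathbf h_l\|_2. \tag{12}$$

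Let $\mathbf u^*$ equal $\mathbf h$ on $S$ and zero elsewhere. Then $\mathbf u^*-\mathbf h$ explains the same samples with a smaller penalty, which proves part 1.

For part 2, suppose that $\boldsymbol\Psi_S$ has full column rank, and let $\mu$ be the stated maximum. Apply $\boldsymbol\Psi_S^+$ to $\mathbf O\mathbf x_0+\sum_l\mathbf J_l\mathbf h_l=\mathbf 0$. By the Cauchy–Schwarz inequality, the left side of (12) is at most $\mu\sqrt{|S|}$ times the right side. Thus $\mu\sqrt{|S|}>1$. □

***Lemma* VI.1.** *Every silent $\mathbf h\in\mathcal T^n$ equals $\mathbf Y\boldsymbol\theta$ for some $\boldsymbol\theta\in\mathcal T^n$ with $\boldsymbol\theta_P=\mathbf 0$.*

*Proof.* The corresponding trajectory is analytic in time, so its metered components vanish for all $t$. Its other components solve (1) restricted to $P^c$. This subsystem is asymptotically stable, because its inertia, damping, and stiffness matrices are positive definite. Hence the trajectory is some $\boldsymbol\theta\in\mathcal T^n$ with $\boldsymbol\theta_P=\mathbf 0$, plus a transient that decays together with its derivatives. Then $\mathbf h-\mathbf Y\boldsymbol\theta$ lies in $\mathcal T^n$ and tends to zero, so it is zero. □

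***Lemma* VI.2.** ***(From penalties to weights)*** *Suppose that a penalty makes every $k$-source input in $\mathcal T_\omega^n$ minimal. Then there are $w_l\ge0$ such that, for every unmetered $j$, the numbers $x_l=w_l|Y_{lj}|$ are not all zero and satisfy (5).*

*Proof.* For $\tau\ge0$, let $r_l(\tau)$ be the mean of $\mathcal R_l(\tau\cos(\omega t+\alpha))$ over the phase $\alpha$. It is well defined because $\mathcal R_l$ is continuous on the plane $\mathcal T_\omega$. The function $r_l$ is convex and vanishes exactly at zero. Put $w_l=\lim_{\tau\downarrow0}r_l(\tau)/\tau$, so that $r_l(\tau)\ge w_l\tau$.

Let $j$ be unmetered. The trajectory $\cos(\omega t+\alpha)\mathbf e_j$ is produced by the silent input $h_l=\operatorname{Re}(Y_{lj}e^{\mathrm i(\omega t+\alpha)})$. Let $\mathbf u$ equal $\mathbf h$ on $S$ and zero elsewhere. For $0<\tau<1$, minimality and convexity give

$$\mathcal R(\mathbf u)\le\mathcal R(\mathbf u-\tau\mathbf h)\le(1-\tau)\mathcal R(\mathbf u)+\sum_{l\notin S}\mathcal R_l(-\tau h_l).$$

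Rearrange, average over $\alpha$, divide by $\tau$, and let $\tau\downarrow0$. This yields

$$\sum_{l\in S}r_l(|Y_{lj}|)\le\sum_{l\notin S}w_l|Y_{lj}|,$$

which implies (5). For $S=\{j\}$ the left side is positive, so some $x_l$ is positive. □

***Lemma* VI.3.** ***(Lattice inequality)*** *For every pair $S$ of cells of $\Lambda$, there is a space $V_S$ of finitely supported real functions on faces with the following property. For all finitely supported real $\theta$ and all $\xi\in V_S$, we have $\Phi_S(\theta,\xi)\ge0$. Equality holds only if $\xi=0$ and $\theta\in V_S$.*

*Proof.* We use dual certificates, in the sense of [15]. For a finitely supported function $\phi$ on vertices, put $\psi_f=\sum_{v\in f}\phi_v$. From (9),

$$\sum_v\phi_vz_v-\sum_f\psi_fz_f=\sum_f\xi_f(H\psi)_f. \tag{13}$$

Each certificate below, together with the faces it touches, fits in a disc of diameter seven edges. We may therefore construct it in the planar lattice.

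A *diamond* is a set of six cells: two adjacent faces $f=\{v,\bar v,o\}$ and $g=\{v,\bar v,o'\}$, and their four vertices.

*Case 1: $S$ lies in a diamond.* By choosing the diamond and its labels suitably, we may assume that $S$ is one of

$$\{v,\bar v\},\quad\{f,o\},\quad\{f,g\},\quad\{f,o'\},\quad\{o,o'\}.$$

For the first two, set $V_S=\operatorname{span}\{e_f,e_g\}$. For the last three, set $V_S=\operatorname{span}\{e_f-e_g\}$.

Use local coordinates with $v=(0,1)$, $o=(1,0)$, and $o'=(-1,0)$. Put $t_1=(1,2)$, $t_2=(2,1)$, and $t_3=(3,0)$. A bar denotes the reflection $y\mapsto-y$. Define four certificates by the table below. Extend them to the mirror images of the listed vertices with the stated parities, and by zero elsewhere.

| | parity in $x$, $y$ | $v$ | $o$ | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|---|---|---|
| $\phi^1$ | even, even | 1 | −1 | −1/2 | 2/3 | −2/3 |
| $\phi^2$ | odd, even | 0 | 1 | −1/2 | −1/4 | 0 |
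| $\phi^3$ | even, even | 0 | 1 | −1/2 | −1/4 | 0 |
| $\phi^4$ | even, odd | 1 | 0 | −1/2 | 0 | 0 |

Their face sums are as follows.

| face | $\psi^1$ | $\psi^2,\psi^3$ | $\psi^4$ |
|---|---|---|---|
| $v,\bar v,o$ | 1 | 1 | 0 |
| $v,o,t_1$ | −1/2 | 1/2 | 1/2 |
| $v,t_1,(0,3)$ | 1/2 | −1/2 | 1/2 |
| $o,t_2,\bar t_2$ | 1/3 | 1/2 | 0 |
| $o,t_1,t_2$ | −5/6 | 1/4 | −1/2 |
| $t_1,t_2,(2,3)$ | 1/6 | −3/4 | −1/2 |
| $t_2,\bar t_2,t_3$ | 2/3 | −1/2 | 0 |
| $t_2,t_3,(3,2)$ | 0 | −1/4 | 0 |

Up to reflections, every other face contains at most one listed vertex, and that vertex is $t_1$, $t_2$, or $t_3$. So the coefficient vector $\kappa=(\phi,-\psi)$ satisfies $|\kappa_i|\le1$ on the diamond and $|\kappa_i|<1$ off it.

The tables give $(H\psi)_f=(H\psi)_g=0$ for $\phi^1,\phi^2,\phi^4$, and $(H\psi)_f=(H\psi)_g=2$ for $\phi^3$. We use

- $\pm\phi^1$ and $\pm\phi^4$ for $S=\{v,\bar v\}$;
- $\pm\phi^1$ and $\pm\phi^2$ for $S=\{f,o\}$;
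- $\pm\phi^2$ and $\pm\phi^3$ for the last three pairs.

In each case the right side of (13) vanishes for $\xi\in V_S$, and $\kappa_S$ takes all four values in $\{\pm1\}^2$. Choose the certificate with $\kappa_iz_i=|z_i|$ on $S$. Then (13) gives

$$\Phi_S\ge\sum_{i\notin S}(1-|\kappa_i|)\,|z_i|\ge0.$$

Suppose that equality holds. Then $z$ vanishes off the diamond, so $\theta=H\xi$ on all faces other than $f$ and $g$. It follows that $z_{(1,2)}=\xi_f$ and $z_{(-1,2)}=\xi_g$. Both vertices are off the diamond, so $\xi=0$ and $\theta$ is supported on $\{f,g\}$. For the last three pairs we also have $\kappa_v=0$, which forces $\theta_f+\theta_g=z_v=0$. Thus $\theta\in V_S$.

In the remaining cases, $S$ lies in no diamond. We set $V_S=\{0\}$, and must show that $\Phi_S(\theta,0)>0$ for $\theta\ne0$.

*Case 2: $S$ consists of two vertices $s,s'$.* They are not neighbors, so $|z_s|+|z_{s'}|\le\sum_f|\theta_f|$ and $\Phi_S\ge0$. Equality requires three things: $\theta$ is supported on faces containing $s$ or $s'$; it does not change sign among the faces around either one; and $z$ vanishes at all other vertices.

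Suppose, without loss of generality, that $\theta$ is nonzero on a face $\{s,t,t'\}$. Since $z_t=z_{t'}=0$, each of $t,t'$ lies in a face of the opposite sign, which must contain $s'$. Then $\{s',t,t'\}$ is a face, so $S$ lies in a diamond. This is a contradiction.

*Case 3: $S$ contains a face.* We first show that every cell $i$ satisfies

$$|z_i|\le\|z\|_1/4. \tag{14}$$

If $i$ is a vertex, take $\phi=3$ at $i$, $\phi=-1$ at its six neighbors, and $\phi=1$ at the six other vertices that have two neighbors in common with $i$. If $i$ is a face, take $\phi=1$ at its vertices, and $\phi=-1$ at the remaining vertex of each adjacent face. Call these last three vertices the *tips*. In both constructions $\phi$ is zero elsewhere, $|\kappa_i|=3$, and all other coefficients lie in $\{0,\pm1\}$. So (13) gives (14).

Consequently $\Phi_S\ge0$. Suppose that $\Phi_S=0$ with $\theta\ne0$. Then both cells of $S$ attain (14). Let $f\in S$ be a face, and assume by symmetry that $\theta_f>0$. Equality in the certificate of $f$ forces

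- $z_t=0$ at every vertex $t$ with $\phi_t=0$;
- $\theta_g=0$ when $\psi_g=0$;
- $\theta_g\ge0$ when $\psi_g=-1$.

A face with $\psi=-1$ contains a tip and no vertex of $f$. It also contains a vertex $t$ with $\phi_t=0$ that has no neighbor in $f$. All faces at $t$ have $\psi\le0$, and hence $\theta\ge0$. Since $z_t=0$, these values all vanish. Thus $\theta=0$ on every face with $\psi\le0$.

Apart from $f$ and its adjacent faces, only three faces have $\psi>0$, one opposite $f$ at each of its vertices. Each has a vertex $t$ with $\phi_t=0$ that lies in no other face with $\psi>0$. So $\theta$ vanishes on these three faces too.

Therefore $z$ is supported on the three diamonds containing $f$. The second cell of $S$ has $|z_i|=\|z\|_1/4>0$, so it lies in one of them. This contradicts the assumption on $S$. □
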